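# Uniform Deflation in Implicitly Restarted GMRES with a Two-Sided Restart for Hermitian Indefinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan proved that implicitly restarted GMRES generates a subspace made up of $k$ harmonic Ritz vectors and a $p$-dimensional Krylov subspace started from the residual. His theorem does not say that these vectors deflate anything. We prove that they do, in exact arithmetic, for nonsingular Hermitian matrices, including indefinite ones. Let $\|A\|\le1$, $\|A^{-1}\|\le\kappa$, $1/\kappa\le a\le 1$, and $p\ge2$. Suppose that on each side of the origin the restart keeps a fixed number of harmonic Ritz values, no smaller than the number of eigenvalues of $A$ in $(-a,a)$ on that side. Then for every right-hand side, the relative residual after $j$ cycles is at most
$$\kappa^{2k+2}(96k/a)^{3k(k+2)}\exp\bigl(-j\min\{pa,p^2a^2\}/70\bigr).$$
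No accuracy of the harmonic Ritz vectors is assumed. For $a\le1/2$, the exponent is optimal up to an absolute constant and has the same order as with exact eigenvectors. For general nonsingular matrices and a cyclic right-hand side, we bound the distance from the generated subspace to the invariant subspace of the sufficiently small eigenvalues in terms of the residual norm.

**Key words.** GMRES, implicit restarting, deflation, indefinite systems, harmonic Ritz values

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

Large systems $Ax=b$ are often solved with a minimum residual method that is restarted to limit storage. A few eigenvalues near zero can then make convergence very slow, because each restart loses what has been learned about them. A common remedy is to carry approximate eigenvectors from one cycle to the next.

Morgan's GMRES-IR method [12] does this with implicit restarting. His main result [12, Theorem 5.14] assumes distinct harmonic Ritz values and an unreduced Hessenberg matrix. It states that shifting by the $p$ unwanted harmonic Ritz values produces the subspace
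$$\operatorname{Span}\{r,Ar,\ldots,A^{p-1}r,\tilde y_1,\ldots,\tilde y_k\},\tag{1.1}$$
where $r$ is the residual and the $\tilde y_i$ are the retained harmonic Ritz vectors. The same subspace is used by GMRES-E [11], GMRES-DR [13], and Minres-DR [1].

The purpose of (1.1) is to behave as if the $\tilde y_i$ were eigenvectors for the small eigenvalues. The theorem does not assert this. The convergence bounds we know for (1.1) take the accuracy of the $\tilde y_i$ as a hypothesis, so they leave out the cost of finding these vectors.

We strengthen Morgan's theorem to include this conclusion for Hermitian matrices. Theorem 5.8 shows that the subspaces (1.1) reduce the residual at the rate of exact deflation, up to an absolute constant in the exponent and a prefactor that is paid once. It requires $p\ge2$ and enough retained vectors on each side of the origin. The bound holds from the first cycle and is the same for all right-hand sides. It does not involve the spacing of the small eigenvalues, and their size enters the number of cycles only through a term proportional to $k\ln\kappa$. For nonsymmetric matrices we obtain less: a bound on the accuracy of (1.1) in terms of the residual, and a conditional result on the rate.

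Section 2 describes the method, and section 3 discusses earlier convergence results. General matrices are treated in section 4 and Hermitian matrices in section 5. The examples in section 6 show that the exponent has the right order and that the usual choice of retained vectors would not do. Section 7 covers the eigenvectors. Arithmetic is exact throughout, and norms are Euclidean.

## 2. Background on the method

Let $A\in\mathbb C^{n\times n}$ be nonsingular, and put $B=A^{-1}$. Write $\mathcal K_l(A,s)=\operatorname{Span}\{s,As,\ldots,A^{l-1}s\}$. Let $k,p\ge1$ and $m=k+p$. The initial guess is zero.

### 2.1. GMRES and harmonic Ritz values

Suppose $\mathcal K_{m+1}(A,s)$ has dimension $m+1$. Put $\hat v=A^ms$ and
$$\mathcal W=A\mathcal K_m(A,s)=\mathcal K_m(B,\hat v).$$
Let $M$ be the orthogonal compression of $B$ to $\mathcal W$. We call its eigenvalues $\mu$, counted with multiplicity, the *nodes*. If $Mu=\mu u$, then $1/\mu$ is a harmonic Ritz value and $Bu$ is a harmonic Ritz vector [14]. A zero node gives an infinite harmonic Ritz value.

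We need two standard properties of the Arnoldi process. First,
$$F(B)\hat v=F(M)\hat v\qquad\text{for polynomials with }\deg F<m.\tag{2.1}$$
Second, $\chi(B)\hat v\perp\mathcal W$ for the characteristic polynomial $\chi$ of $M$. Since
$$\chi(B)\hat v=\prod_\mu(I-\mu A)s\in s+\mathcal W,\tag{2.2}$$
this vector is the residual of $m$ GMRES steps from $s$; see [7].

### 2.2. Implicit restarting

A QR step with shift $\theta$ multiplies the Arnoldi starting vector by $A-\theta I$, up to scaling [16]. The method can therefore be written with polynomials.

**GMRES-IR$(m,k)$.**

1. *Start:* Set $s_0=b$ and $j=1$.
2. *Iterate:* Minimize the residual over corrections from $\mathcal K_m(A,s_{j-1})$. Call the result $r_j$, and stop if $r_j=0$.
3. *Select:* Let $\mathcal W_j$ and $M_j$ be as in section 2.1 for $s=s_{j-1}$. Retain $k$ nodes and discard $p$. Put
$$\phi_j(z)=\prod_{\text{retained}}(1-\mu z),\qquad\psi_j(z)=\prod_{\text{discarded}}(1-\mu z).$$
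4. *Restart:* Set $s_j=\psi_j(A)s_{j-1}$, increase $j$, and go to 2.

An infinite shift is simply omitted. We consider two rules for step 3.

- The *modulus rule* retains the $k$ nodes of largest modulus. This is the usual choice of the harmonic Ritz values nearest zero.
- The *two-sided rule*, for Hermitian $A$, retains the $k_+$ largest and the $k_-$ smallest nodes, where $k_\pm\ge0$ are fixed and $k_++k_-=k$. When there are enough nodes of each sign, it keeps the $k_+$ positive and $k_-$ negative harmonic Ritz values nearest zero.

The two rules have the same cost.

It is convenient to regard the first $k$ GMRES steps as cycle 0, with all $k$ nodes retained. Thus $r_0=\phi_0(A)b$ denotes the residual after those steps. We also put
$$\Psi_j=\psi_1\cdots\psi_j,\qquad v_j=A^ks_j,\qquad\mathcal Y_j=\mathcal K_k(A,s_j),$$
$$f_j(t)=\prod_{\text{retained}}(t-\mu),\qquad g_j(t)=\prod_{\text{discarded}}(t-\mu)=t^p\psi_j(1/t).$$
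Then $s_j=\Psi_j(A)b$, with $\Psi_0=1$. All statements below concern cycles with $r_j\ne0$. For these, the dimension assumption of section 2.1 holds.

## 3. What is known about deflation

### 3.1. Exact eigenvectors

Let $A$ be Hermitian with $\|A\|\le1$, and let $0<a<1$. Suppose the $\tilde y_i$ in (1.1) span the eigenspaces of all eigenvalues in $(-a,a)$. Then a cycle reduces the residual norm by at least the factor
$$\varepsilon_*=\min_{\substack{\deg q\le p\\ q(0)=1}}\ \max_{a\le|\lambda|\le1}|q(\lambda)|=\frac1{\cosh(2\lfloor p/2\rfloor\operatorname{artanh}a)},\tag{3.1}$$
where $\lambda$ is real; see [9]. For $a\le1/2$ we have $\operatorname{artanh}a\le1.1a$. Since $\ln\cosh u\le\min\{u,u^2/2\}$ for $u\ge0$, this gives
$$\varepsilon_*\ge\exp\bigl(-1.1\min\{pa,p^2a^2\}\bigr).\tag{3.2}$$
This is the rate we wish to match.

### 3.2. Computed eigenvectors

Morgan [11] and Saad [15] bound the residual when the added vectors are close to an invariant subspace. Eiermann, Ernst, and Schneider [5] analyze augmented minimum residual methods and give a polynomial derivation of (1.1). These results do not bound the number of cycles needed to obtain good vectors.

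More is known for the eigenvalue problem. Sorensen [16], under an extra hypothesis, and Aishima [2] prove global convergence of restarted Lanczos to extreme eigenvalues. Knyazev [10] gives Chebyshev estimates for a Ritz value within the spectral interval it currently occupies. Beattie, Embree, and Rossi [3] bound the distance from an invariant subspace to a restarted Krylov subspace in terms of the accumulated shift polynomial. Colbrook, Stepaniants, and Townsend [4] study the limiting residual directions of restarted GMRES on Hermitian systems without retained vectors. They use orthogonal polynomials in the reciprocal eigenvalues, as we do.

Indefinite matrices present a particular difficulty. The shifts have both signs, so $\psi_j$ can amplify components on one side of the origin. A retained vector may then stay near the wrong eigenvector for many cycles. Section 5 bounds the total effect of such delays.

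## 4. The subspace for a general matrix

### 4.1. Its form

We first record Morgan's theorem in the form we need. The argument is essentially the polynomial one of [5], and it allows multiple nodes.

**Proposition 4.1.** *For any selection of nodes,*
$$r_j=\phi_j(A)s_j=f_j(B)v_j,\qquad A\mathcal Y_j=\mathcal K_k(B,v_j)=\ker f_j(M_j),$$
*and*
$$\mathcal Y_j+\mathcal K_p(A,r_j)\subseteq\mathcal K_m(A,s_j).\tag{4.1}$$
*Equality holds in* (4.1) *if no retained node is zero.*

*Proof.* By induction, the residual entering cycle $j$ lies in $s_{j-1}+\mathcal W_j$. So (2.2) gives $r_j=\phi_j(A)s_j$, which continues the induction.

With $\hat v=A^ms_{j-1}$ we have $v_j=g_j(B)\hat v$. By (2.1), $A\mathcal Y_j$ consists of the vectors $F(M_j)g_j(M_j)\hat v$ with $\deg F<k$. These form $\ker f_j(M_j)$, because $\hat v$ is cyclic for $M_j$ and the characteristic polynomial is $f_jg_j$.

The left side of (4.1) consists of the vectors $(F+\phi_jq)(A)s_j$ with $\deg F<k$ and $\deg q<p$. This proves the inclusion. If $\deg\phi_j=k$, division by $\phi_j$ gives equality. ∎

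For distinct nodes, $\mathcal Y_j$ is the span of the retained harmonic Ritz vectors, and the left side of (4.1) is (1.1).

### 4.2. Its accuracy

Let $\sigma$ be the geometric mean of the $k+1$ smallest singular values of $A$. Choose $0<\rho<\sigma$ so that no eigenvalue has modulus $\rho$. Let $\mathcal Z$ be the invariant subspace for the eigenvalues in $|z|<\rho$, and suppose $d=\dim\mathcal Z\ge1$. Let $P$ be the spectral projector onto $\mathcal Z$ and $P_\perp$ the orthogonal projector onto $\mathcal Z^\perp$. Put
$$\gamma=(1-\rho/\sigma)^p,\qquad\varepsilon=\min\{\|P_\perp q(A)\|:\deg q\le p,\ q(0)=1\}.$$
Thus $\varepsilon$ bounds the reduction in a cycle when $\mathcal Z$ is deflated exactly.

The first part of the next theorem is in the spirit of [3], but its bound uses the residual norm. The second part combines it with an estimate of the kind in [15].

**Theorem 4.2.** *Suppose $\mathcal K_n(A,b)=\mathbb C^n$, $n>m$, and the modulus rule is used. There are constants $C,c>0$, independent of $j$ and depending on $b$ only through $Pb$, with the following properties.*

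1. *Every unit vector $z\in\mathcal Z$ satisfies $\operatorname{dist}(z,\mathcal Y_j)\le C\gamma^{-j}\|r_j\|$.*
2. *If $\varepsilon<\gamma$ and $\|r_J\|<c\gamma^J$ for one $J$, then $\|r_j\|=O(\varepsilon^j)$, and the distances in part 1 are $O((\varepsilon/\gamma)^j)$.*

*Proof.* By Weyl's inequality, the product of the $k+1$ largest eigenvalue moduli of a matrix is at most the product of its $k+1$ largest singular values. Applied to $B$, this gives $d\le k$. Compression does not increase singular values, so applied to $M_j$ it gives $|\mu|\le1/\sigma$ for each discarded node. Hence $|\Psi_j(z)|\ge\gamma^j$ for $|z|\le\rho$.

Choose $\rho'>\rho$ with no eigenvalue in $\rho\le|z|\le\rho'$. Factor $\phi_j=\phi_{\rm in}\phi_{\rm out}$, where both factors equal 1 at zero and $\phi_{\rm in}$ has the roots in $|z|<\rho'$. Put $F=\phi_{\rm out}\Psi_j$ and $w=F(A)b$, so that $r_j=\phi_{\rm in}(A)w$.

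Let $A_1=A|_{\mathcal Z}$. Cauchy's formula on $|z|=\rho$ gives
$$\|F(A_1)^{-1}\|\le C_1\gamma^{-j}.$$
On the range of $I-P$, the operators $\theta(\theta I-A)^{-1}$ are uniformly bounded for $|\theta|\le\rho'$. Therefore
$$\|(I-P)w\|\le C_2\|r_j\|.$$
Finally, $Pb$ is cyclic for $A_1$. So $h\mapsto h(A)Pb$ maps the polynomials of degree less than $d$ bijectively onto $\mathcal Z$, and for these
$$|h(0)|+\|h(A)\|\le C_3\|h(A)Pb\|.$$

If $\deg\phi_{\rm in}<d$, taking $h=\phi_{\rm in}$ gives
$$1\le C_3\|F(A_1)^{-1}Pr_j\|\le C_1C_3\|P\|\gamma^{-j}\|r_j\|,$$
and part 1 is trivial. Otherwise, choose $h$ of degree less than $d$ with $h(A)Pb=F(A_1)^{-1}z$, and put $y=h(A)w$. Then $y\in\mathcal Y_j$, since $\deg(h\phi_{\rm out})<k$. Also $Py=z$, so
$$\|y-z\|=\|h(A)(I-P)w\|\le C_1C_2C_3\gamma^{-j}\|r_j\|.$$

For part 2, let $q$ attain $\varepsilon$. We have $\varepsilon>0$, since otherwise a polynomial of degree at most $d+p<n$ would annihilate $A$. Use part 1 to approximate $B(I-P_\perp)q(A)r_j\in\mathcal Z$ by some $y\in\mathcal Y_j$. By (4.1),
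$$\|r_{j+1}\|\le\|q(A)r_j-Ay\|\le(\varepsilon+x_j)\|r_j\|,\qquad x_j=C_4\gamma^{-j}\|r_j\|.$$
Hence $x_{j+1}\le x_j(\varepsilon+x_j)/\gamma$. Once $x_J<\gamma-\varepsilon$, the $x_j$ decrease geometrically. Then $\prod_j(1+x_j/\varepsilon)$ is finite, and part 2 follows. ∎

Theorem 4.2 does not guarantee that its residual test is ever met. For Hermitian matrices we now prove a bound that needs no such test.

## 5. Deflation for Hermitian indefinite matrices

In this section the two-sided rule is used, and we assume the following.

**(H)** $A$ is Hermitian, $\|A\|\le1$, $\|A^{-1}\|\le\kappa$, and $1/\kappa\le a\le1$. There are at most $k_+$ distinct eigenvalues in $(0,a)$ and at most $k_-$ in $(-a,0)$. Also, $p\ge2$.

Restricting $A$ to $\mathcal K_n(A,b)$ preserves (H) and the iteration. So we may assume that $B$ has simple eigenvalues $t_1>\cdots>t_n$, with orthonormal eigenvectors $z_i$. They satisfy $1\le|t_i|\le\kappa$. We take $\|b\|=1$ and set
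$$L=1/a,\qquad\delta=\frac1{16k},\qquad Q=\frac{6L}\delta=\frac{96k}a,\qquad\Gamma=\kappa Q^{3k}.$$

The main step is to bound $\|r_j\|$ by a fixed multiple of each of $\Psi_j(a/2)$ and $\Psi_j(-a/2)$. Either value may be large, but their product is small, whatever the signs of the shifts.

### 5.1. Nodes and weights

The nodes of a cycle are the zeros of an orthogonal polynomial for a positive measure on the $t_i$. They are therefore real and simple, and some $t_i$ lies strictly between any two of them [17, Chapter III]. In particular,
$$\text{at most one node of each cycle lies in }(-1,1).\tag{5.1}$$

Denote the retained nodes by $\mu_1^{(j)}>\cdots>\mu_k^{(j)}$. We call the first $k_+$ of them *upper* and the others *lower*. The superscript is dropped when the cycle is clear.

The retained nodes of cycle $j-1$ are the Ritz values of $B$ on $A\mathcal Y_{j-1}\subseteq\mathcal W_j$. By Cauchy interlacing, each upper node is nondecreasing in $j$ and each lower node is nonincreasing. Interlacing with $B$, together with (H), shows that
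$$\text{upper nodes are}\ge-L,\qquad\text{lower nodes are}\le L,\qquad\text{discarded nodes lie in }[-L,L].$$

Define
$$D_j=\prod_{i=1}^k\max\Bigl\{1,\frac{|\mu_i^{(j)}|}{4L}\Bigr\},\qquad e_j=\frac{\|r_j\|}{D_j},\qquad U_j=\ln\frac{\Psi_j(a/2)}{e_j}.$$
Then $D_j$ is nondecreasing and $1\le D_j\le\kappa^k$. Hence $e_j$ is nonincreasing, $e_j\le1$, and $U_0\ge0$. We want a lower bound for $U_j$.

Two elementary estimates will be used repeatedly. For real $\mu$ and real $t$ with $|t|\le2L$,
$$\min\{|t-\mu|,\delta\}\le\frac{|t-\mu|}{\max\{1,|\mu|/(4L)\}}\le6L.\tag{5.2}$$
This follows by treating $|\mu|\le4L$ and $|\mu|>4L$ separately. Next,
$$\Bigl|1-\frac\mu t\Bigr|\le\Bigl(1-\frac\mu{2L}\Bigr)^{2L/t}\qquad\text{if }|\mu|\le L,\quad0<t\le2L,\quad\mu\le\tfrac98t.\tag{5.3}$$
For $\mu\le t$ this is Bernoulli's inequality. For $\mu>t$ the left side is at most $1/8$. The right side is at least $4^{-9/8}>1/8$, because $1-x\ge4^{-x}$ on $[0,1/2]$.

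Let $u_i$ be a unit eigenvector of $M_j$ for $\mu_i^{(j)}$. The *weight* of this node is $w_i^{(j)}=|u_i^*v_j|$.

**Lemma 5.1.** *Let $\deg F<k$. Then*
$$\|F(B)v_j\|^2=\sum_{i=1}^k\bigl|w_i^{(j)}F(\mu_i^{(j)})\bigr|^2.\tag{5.4}$$
*If $j\ge1$ and $\mathcal C$ indexes a set of nonzero retained nodes, then*
$$\sum_{i\in\mathcal C}\left|\frac{w_i^{(j)}F(\mu_i^{(j)})}{\psi_j(1/\mu_i^{(j)})}\right|^2\le\|F(B)v_{j-1}\|^2.\tag{5.5}$$

*Proof.* For $j\ge1$ and $\hat v=A^ms_{j-1}$, (2.1) gives
$$F(B)v_j=F(M_j)g_j(M_j)\hat v,\qquad F(B)v_{j-1}=F(M_j)M_j^p\hat v.$$
Expand both vectors in the eigenvectors of $M_j$. The first expansion gives $w_i=|g_j(\mu_i)u_i^*\hat v|$ and (5.4). Keeping only the terms from $\mathcal C$ in the second gives (5.5). For $j=0$, use (2.1) with $k$ in place of $m$. ∎

### 5.2. Comparing the residual with the shift polynomial

We begin by showing that a single cycle cannot lower $U_j$ by much.

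**Lemma 5.2.** *For $j\ge1$, $U_j\ge U_{j-1}-\ln\Gamma$.*

*Proof.* We may assume $\psi_j(a/2)<1$. Choose $\zeta\in[L+\delta,2L]$ at distance at least $\delta$ from the retained nodes of cycles $j-1$ and $j$. This is possible because these nodes exclude a set of length at most $4k\delta=1/4$. Then $\|(M_j-\zeta I)^{-1}\|\le1/\delta$.

Put $R_0(t)=t^pf_{j-1}(t)$ and $R_1=f_jg_j$. With $\hat v=A^ms_{j-1}$, we have $r_{j-1}=R_0(B)\hat v$ and $r_j=R_1(B)\hat v$. Hence
$$\frac{r_{j-1}}{R_0(\zeta)}-\frac{r_j}{R_1(\zeta)}=(B-\zeta I)u\qquad\text{for some }u\in\mathcal W_j.$$
Projecting onto $\mathcal W_j$ gives $\|u\|\le\|r_{j-1}\|/(\delta|R_0(\zeta)|)$. Since $\|B-\zeta I\|\le3\kappa$, it follows that
$$\frac{\|r_j\|}{|f_j(\zeta)|}\le\frac{4\kappa}\delta\,\psi_j(1/\zeta)\,\frac{\|r_{j-1}\|}{|f_{j-1}(\zeta)|}.$$
By (5.2), $e_j\le\kappa Q^{k+1}\psi_j(1/\zeta)e_{j-1}$. By (5.3), $\psi_j(1/\zeta)\le\psi_j(a/2)^{2L/\zeta}\le\psi_j(a/2)$. ∎

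The next lemma shows that when $U_j\le0$, an upper node of moderate size cannot have a weight much larger than $e_j$.

**Lemma 5.3.** *Suppose $U_j\le0$, and let $\mu_i$ be an upper node of cycle $j$ with $1\le\mu_i\le2L-2\delta$. Then $w_i\le Q^ke_j$.*

*Proof.* Factor $f_j=F_1F_2$ into monic polynomials, where $F_1$ has the $l\ge1$ nodes at distance less than $\delta$ from $\mu_i$. These nodes contribute factors 1 to $D_j$. By (5.4) and (5.2),
$$w_i|F_2(\mu_i)|\le\|F_2(B)v_j\|,\qquad|F_2(\mu_i)|\ge\delta^{k-l}D_j.$$
We split $F_2(B)v_j$ into two parts according to the eigenvalues $t$ of $B$.

If $|t-\mu_i|>2\delta$, then $|F_1(t)|\ge\delta^l$. So this part has norm at most $\delta^{-l}\|r_j\|$.

If $|t-\mu_i|\le2\delta$, then $1\le t\le2L$ and $|F_2(t)|\le3^k|F_2(\mu_i)|$. Every node discarded so far is less than $\mu_i$, and $\mu_i\le t+2\delta\le9t/8$. Since $\Psi_j(a/2)\le e_j\le1$, inequality (5.3) gives
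$$|\Psi_j(1/t)|\le\Psi_j(a/2)^{2L/t}\le e_j.$$
As $v_j=A^k\Psi_j(A)b$, this part has norm at most $3^k|F_2(\mu_i)|e_j$.

Adding the two parts gives $w_i\le(\delta^{-k}+3^k)e_j\le Q^ke_j$. ∎

We now measure how far the upper nodes have advanced. Put
$$\zeta_i=L+(k+1-i)\delta,\qquad0\le i\le k.$$
The *stage* of cycle $j$ is the largest $l\le k_+$ such that $\mu_i^{(j)}>\zeta_i$ for all $1\le i\le l$. It is nondecreasing in $j$. The next two lemmas bound the total decrease of $U_j$ within a stage, however many cycles the stage lasts.

**Lemma 5.4.** *Suppose cycles $j_1,\ldots,j_2$ all have stage $l<k_+$, and $U_j<0$ in each of them. Then $U_{j_2}\ge U_{j_1}-\ln\Gamma$.*

*Proof.* Since $\Psi_{j_1}(a/2)<1$, a positive node was discarded in some cycle up to $j_1$. By (5.1), all upper nodes are at least 1 from that cycle on.

Let $\mathcal C=\{l+1,\ldots,k_+\}$ and $d=k_+-l$. Throughout the given cycles,
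$$1\le\mu_i\le\zeta_l-\delta\le2L-2\delta\quad(i\in\mathcal C),\qquad\mu_i>\zeta_l\quad(i\le l).$$
Using the nodes and weights of cycle $j$, define
$$\Delta_j=\prod_{\substack{i,i'\in\mathcal C\\ i<i'}}(\mu_i-\mu_{i'}),\qquad V_j=\Bigl(\Delta_j\prod_{i\in\mathcal C}w_i(\zeta_l-\mu_i)^l\Bigr)^{1/d}.$$

*Bounds on $V_j$.* Lemma 5.3 gives $V_j\le(2L)^kQ^ke_j\le Q^{2k}e_j$. For a lower bound, apply (5.4) to $F=f_j/(t-\mu_i)$. Since $r_j=(B-\mu_iI)F(B)v_j$, we obtain
$$\|r_j\|\le2\kappa w_i|f_j'(\mu_i)|.$$
By (5.2),
$$\prod_{i\in\mathcal C}|f_j'(\mu_i)|\le\Delta_j\bigl((6L)^{k-1}D_j\bigr)^d.$$
Together with $\zeta_l-\mu_i\ge\delta$, these give $V_j\ge e_j/(\kappa Q^k)$. Thus
$$X_j:=\ln\frac{\kappa Q^kV_j}{e_j}\in[0,\ln\Gamma].\tag{5.6}$$

*The change in $V_j$.* Let $j_1<j\le j_2$, and put $h(t)=\prod_{i\notin\mathcal C}(t-\mu_i^{(j-1)})$. Apply (5.5) to $F=hq$ with $\deg q<d$, and evaluate its right side by (5.4). The result is an inequality between two positive definite forms in the coefficients of $q$.

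A form $\sum_{i=1}^d\alpha_i^2|q(x_i)|^2$ has determinant $\prod_i\alpha_i^2\prod_{i<i'}(x_i-x_{i'})^2$. Comparing determinants therefore gives
$$\Delta_j\prod_{i\in\mathcal C}\frac{w_i^{(j)}|h(\mu_i^{(j)})|}{\psi_j(1/\mu_i^{(j)})}\le\Delta_{j-1}\prod_{i\in\mathcal C}w_i^{(j-1)}|h(\mu_i^{(j-1)})|.$$
The nodes in $\mathcal C$ move upward, away from those roots of $h$ that are lower nodes. The other $l$ roots of $h$ exceed $\zeta_l$. Hence
$$\frac{|h(\mu_i^{(j-1)})|}{|h(\mu_i^{(j)})|}\le\left(\frac{\zeta_l-\mu_i^{(j-1)}}{\zeta_l-\mu_i^{(j)}}\right)^l.$$
Combining the last two inequalities and using (5.3), we find
$$\frac{V_j}{V_{j-1}}\le\prod_{i\in\mathcal C}\psi_j(1/\mu_i^{(j)})^{1/d}\le\psi_j(a/2)^{1/\beta_j},\qquad\frac1{\beta_j}:=\frac1d\sum_{i\in\mathcal C}\frac{2L}{\mu_i^{(j)}}.$$
The numbers $\beta_j$ lie in $(0,1]$ and are nondecreasing.

*Summation.* Since $e_j\le e_{j-1}$,
$$\beta_j(X_j-X_{j-1})\le\ln\psi_j(a/2)+\beta_j\ln\frac{e_{j-1}}{e_j}\le U_j-U_{j-1}.$$
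For $j_2>j_1$, summation by parts and (5.6) now give
$$U_{j_2}-U_{j_1}\ge\beta_{j_2}X_{j_2}-\beta_{j_1+1}X_{j_1}-\sum_{j=j_1+1}^{j_2-1}(\beta_{j+1}-\beta_j)X_j\ge-\beta_{j_2}\ln\Gamma.$$
This proves the lemma. ∎

**Lemma 5.5.** *If cycle $j_1$ has stage $k_+$, then $U_{j_2}\ge U_{j_1}-\ln\Gamma$ for all $j_2\ge j_1$.*

*Proof.* From cycle $j_1$ on, the upper nodes exceed $L+\delta$. By interlacing and (H), $t_i>L$ exactly when $i\le k_+$. Write $f_j=f_j^+f_j^-$ for the factors with the upper and lower nodes. Put
$$\omega(t)=\prod_{i\le k_+}(t-t_i),\qquad\langle F\rangle_j=\sum_{i>k_+}F(t_i)|z_i^*v_j|^2,\qquad E_j=\Bigl\langle\frac{f_j^+\omega\,(f_j^-)^2}{2L-t}\Bigr\rangle_j.$$
Note that $f_j^+\omega>0$ for $t\le L$. The polynomial $\omega f_j^--f_j$ has degree less than $k$, and $r_j\perp\mathcal K_k(B,v_j)$. So $\langle f_j\,\omega f_j^-\rangle_j=\|r_j\|^2$, and
$$\|r_j\|^2/(3\kappa)\le E_j\le\|r_j\|^2.\tag{5.7}$$

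Let $j>j_1$. Let $R_1$ and $R_0$ be the polynomials $f_j^-g_j$ and $f_{j-1}^-t^p$, each scaled to equal 1 at $2L$. Put
$$\nu(t)=\frac{f_j^+(t)\,\omega(t)}{t^{2p}(2L-t)}.$$
The polynomial $\omega(R_0-R_1)/(2L-t)$ has degree less than $m$ and vanishes at $t_1,\ldots,t_{k_+}$. Thus $r_j\perp\mathcal W_j$ gives $\langle\nu R_1(R_0-R_1)\rangle_{j-1}=0$. Since $\nu$ is positive on the eigenvalues in the sum,
$$\langle\nu R_1^2\rangle_{j-1}\le\langle\nu R_0^2\rangle_{j-1}.$$

For $t\le L$ we have $1\le f_j^+(t)/f_{j-1}^+(t)\le f_j^+(L)/f_{j-1}^+(L)$. With $N_j=|f_j^+(L)f_j^-(2L)|$, the preceding inequality therefore implies
$$\frac{E_j}{N_j^2}\le\psi_j(a/2)^2\frac{E_{j-1}}{N_{j-1}^2}.$$
By (5.2), $\delta^kD_j\le N_j\le(6L)^kD_j$. Multiplying over the cycles and using (5.7) gives
$$e_{j_2}\le\sqrt{3\kappa}\,Q^k\,\frac{\Psi_{j_2}(a/2)}{\Psi_{j_1}(a/2)}\,e_{j_1}.$$
Since $\sqrt{3\kappa}\,Q^k\le\Gamma$, the proof is complete. ∎

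**Proposition 5.6.** *For every $j$,*
$$e_j\le\Gamma^{2k_++2}\,\Psi_j(a/2)\qquad\text{and}\qquad e_j\le\Gamma^{2k_-+2}\,\Psi_j(-a/2).$$

*Proof.* The first inequality is clear if $U_j\ge0$. Otherwise, let $j_0<j$ be the last earlier cycle with $U_{j_0}\ge0$. The cycles $j_0+1,\ldots,j$ form at most $k_++1$ runs of constant stage. By Lemma 5.2, the step into a run lowers $U$ by at most $\ln\Gamma$. By Lemma 5.4 or 5.5, so does the rest of the run. Hence $U_j\ge-2(k_++1)\ln\Gamma$.

The second inequality follows on replacing $A$ by $-A$. ∎

### 5.3. The convergence bound

Let $S_j$ be the sum of the squares of all nodes discarded in cycles $1,\ldots,j$. Then
$$\Psi_j(a/2)\Psi_j(-a/2)=\prod_{\text{discarded}}(1-a^2\mu^2/4)\le e^{-a^2S_j/4}.\tag{5.8}$$
By (5.1), $S_j\ge j(p-1)$. This already gives a rate independent of $\kappa$. To get the right dependence on $p$, we show that a small $S_j$ also forces a small residual. The proof views a multiple of $r_j$ as the residual of a shifted system, as in [8].

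**Lemma 5.7.** *For $0<y\le1$,*
$$\|r_j\|\le(2\kappa)^{k+1}\eta^je^{y^2S_j/2},\qquad\eta=\frac2{\sinh((p-1)\operatorname{arsinh}y)}.$$

*Proof.* Let $\xi=\mathrm iy$, $\Xi=A(A-\xi I)^{-1}$, and $\hat r_j=r_j/(\phi_j(\xi)\Psi_j(\xi))$. Suppose $\deg q\le p$ and $q(\xi)=1$. Then
$$q(A)\hat r_{j-1}-\hat r_j\in(A-\xi I)\mathcal K_m(A,s_{j-1}).$$
The matrix $\Xi$ maps this subspace onto $\mathcal W_j$, so
$$\hat r_j^*\Xi\hat r_j=\hat r_j^*\Xi q(A)\hat r_{j-1}.$$
Now $\Xi$ is normal and its Hermitian part is $\Xi^*\Xi$. Taking real parts gives $\|\Xi\hat r_j\|\le\|q(A)\hat r_{j-1}\|$.

With $T_l$ the Chebyshev polynomial of degree $l$, choose
$$q(z)=\frac z{z+\xi}\left(\frac{T_p(z)}{T_p(\xi)}+\frac{T_{p-1}(z)}{T_{p-1}(\xi)}\right).$$
The expression in parentheses vanishes at $-\xi$ by parity. So $q$ is a polynomial of degree at most $p$, and $q(\xi)=1$.

Since $|T_l(\mathrm iy)|\ge\sinh(l\operatorname{arsinh}y)$, we have $|q(\lambda)|\le\eta|\lambda/(\lambda-\xi)|$ on $[-1,1]$. Hence
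$$\|\Xi\hat r_j\|\le\eta\|\Xi\hat r_{j-1}\|\le\cdots\le\eta^j\|\Xi\hat r_0\|\le\eta^j.$$
To finish, use $\|\Xi^{-1}\|\le2\kappa$, $|\phi_j(\xi)|\le(2\kappa)^k$, and $|\Psi_j(\xi)|\le e^{y^2S_j/2}$. ∎

We can now give the main theorem.

**Theorem 5.8.** *Let $A$ be Hermitian with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, and let $1/\kappa\le a\le1$. Suppose $A$ has at most $k_+$ distinct eigenvalues in $(0,a)$ and at most $k_-$ in $(-a,0)$. Run GMRES-IR with the two-sided rule, $k=k_++k_-\ge1$, and $p=m-k\ge2$. Then for every $b$ and every cycle $j$,*
$$\|r_j\|\le G\,\tau^j\,\|b\|,$$
*where*
$$G=\kappa^{2k+2}\Bigl(\frac{96k}a\Bigr)^{3k(k+2)},\qquad\tau=\exp\Bigl(-\frac{\min\{pa,p^2a^2\}}{70}\Bigr).$$

*Proof.* Take $\|b\|=1$, and note that $G=\kappa^k\Gamma^{k+2}\ge(2\kappa)^{k+1}$. The geometric mean of the two bounds in Proposition 5.6, together with (5.8), gives
$$\ln(\|r_j\|/G)\le-a^2S_j/8.\tag{5.9}$$
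If $2\le p\le7$, then $(p-1)/8\ge p^2/70$, and the result follows from $S_j\ge j(p-1)$.

Let $p\ge8$, and put $y=\max\{a,4/p\}$. Since $\operatorname{arsinh}y\ge0.88y$, we have
$$u:=(p-1)\operatorname{arsinh}y\ge0.77py\ge3.08.$$
Hence $\ln(1/\eta)\ge u-1.4\ge0.4py$, and Lemma 5.7 gives
$$\ln(\|r_j\|/G)\le-0.4\,jpy+y^2S_j/2.\tag{5.10}$$
Multiply (5.9) by $4y^2$, multiply (5.10) by $a^2$, and add. The terms with $S_j$ cancel. Since $4y^2+a^2\le5y^2$,
$$\ln(\|r_j\|/G)\le-0.08\,j\,\frac{pa^2}y\le-0.02\,j\min\{pa,p^2a^2\}.\qquad∎$$

The method does not use $a$, so the bound holds for all admissible values of $a$ at once. The signs of the small eigenvalues need not be known either. If there are at most $d$ of them, one can take $k_+=k_-=d$.

For $p\le1/a$, a relative residual $\mathrm{tol}<1$ is reached within
$$O\!\left(\frac{\ln(1/\mathrm{tol})+k\ln\kappa+k^2\ln(2k/a)}{p^2a^2}\right)$$
cycles. For $p$ of order $1/a$, the number of matrix-vector products is of order $1/a$ times this numerator. Apart from the last term, that is the usual estimate for the *unrestarted* method with $k$ outlying eigenvalues, obtained by multiplying a polynomial as in (3.1) by one that vanishes at the outliers.

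## 6. Examples

Both examples are analytic and have order $m+1$. The following lemma adapts the two-step periodicity of restarted iterations on $p+1$ eigenvalues, which goes back to Forsythe [6].

**Lemma 6.1.** *Let $A$ be nonsingular and Hermitian of order $m+1$, with simple eigenvalues. Call the $k_+$ largest and $k_-$ smallest eigenvalues of $B$ wanted. Let $\Sigma$ be the set of the $p+1$ eigenvalues of $A$ whose reciprocals are not wanted. Let $q_\Sigma$ minimize $\max_\Sigma|q|$ subject to $\deg q\le p$ and $q(0)=1$, with minimum $\varepsilon_\Sigma$.*

*Given a tolerance and $0<\varepsilon'<\varepsilon_\Sigma$, there is a nonempty open set of $b$ for which the two-sided rule behaves as follows. In every cycle, the retained nodes are within the tolerance of the wanted eigenvalues, and the coefficients of $\psi_j$ are within the tolerance of those of $q_\Sigma$. Moreover, $\|r_j\|\ge c(\varepsilon')^j$ for some $c>0$.*

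*Proof.* Let $i$ index the points $\lambda_i=1/t_i$ of $\Sigma$. Lagrange interpolation gives nonzero numbers $\ell_i$ with $q(0)=\sum_i\ell_iq(\lambda_i)$ for $\deg q\le p$. It follows that $\varepsilon_\Sigma=1/\sum_i|\ell_i|$ and $q_\Sigma(\lambda_i)=\varepsilon_\Sigma\operatorname{sign}\ell_i$.

Let $\omega$ be the monic polynomial whose roots are the wanted eigenvalues. Choose $v_0=A^kb$ with $\omega(t_i)^2|z_i^*v_0|^2=|\ell_i|$ and with all wanted components equal to $R$. As $R\to\infty$, the space $\mathcal K_k(B,v_0)$ tends to the wanted invariant subspace. So the nodes of cycle 0 tend to the wanted eigenvalues. By interlacing, the retained nodes do so uniformly in $j$. For large $R$, the ratio $f_j(t_i)/\omega(t_i)$ is positive, at most 1, and nondecreasing in $j$.

Put
$$x_i^{(j)}=f_j(t_i)\,\omega(t_i)\,|z_i^*v_{j-1}|^2/|\ell_i|.$$
Test $r_j\perp\mathcal W_j$ against $\omega(B)F(B)A^ms_{j-1}$ with $\deg F<p$. This gives $\sum_i|\ell_i|x_i^{(j)}\psi_j(\lambda_i)q(\lambda_i)=0$ whenever $\deg q\le p$ and $q(0)=0$. Therefore
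$$\psi_j(\lambda_i)=\frac{c_j\operatorname{sign}\ell_i}{x_i^{(j)}},\qquad x_i^{(j+1)}=\frac{f_{j+1}(t_i)}{f_j(t_i)}\,\frac{c_j^2}{x_i^{(j)}},$$
where $c_j>0$ is fixed by $\psi_j(0)=1$. By interlacing, no discarded node is a wanted eigenvalue. So inductively no component of $v_j$ vanishes, and the iteration never stops.

The recurrence shows that $\max_ix_i^{(j)}/\min_ix_i^{(j)}$ is at most its value at $j=1$ times $\prod_i\omega(t_i)/f_0(t_i)$. This bound tends to 1 as $R\to\infty$. Hence $\psi_j\to q_\Sigma$ uniformly in $j$. The estimates involve only cycles 0 and 1, so they persist for nearby $b$. The lower bound follows from
$$|z_i^*r_j|=|f_j(t_i)\Psi_j(\lambda_i)z_i^*v_0|.\qquad∎$$

**Example 6.2 (the exponent has the right order).** Let $a\le1/2$. A real minimax problem with $p$ free linear parameters on a compact set has the same value on some subset of at most $p+1$ points. So there is a set $\Sigma\subset[-1,-a]\cup[a,1]$ of $p+1$ points with $\varepsilon_\Sigma=\varepsilon_*$. Add $k_+$ eigenvalues in $(0,a)$ and $k_-$ in $(-a,0)$.

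By Lemma 6.1, the factor $\tau$ in Theorem 5.8 cannot be replaced by any number smaller than $\varepsilon_*$, whatever the prefactor. By (3.2), the constant $1/70$ cannot be replaced by one larger than $1.1$.

**Example 6.3 (the modulus rule is not enough).** Fix any $k\ge1$ and $p\ge2$. Let $a=\frac12\sin^2(\pi/(4p))$ and $0<\lambda<a$. Take $k$ distinct eigenvalues in $[-3a/2,-a]$. Let $\Sigma$ consist of the $p+1$ extreme points of the Chebyshev polynomial of degree $p$ for $[\lambda,1]$. Then $q_\Sigma$ is a multiple of that polynomial, and its zeros exceed $2a$. The only eigenvalue in $(-a,a)$ is $\lambda$.

Apply Lemma 6.1 with $k_+=0$, $k_-=k$, and a small tolerance. In every cycle, the retained harmonic Ritz values have modulus less than $7a/4$, and the discarded ones exceed $7a/4$. So the modulus rule makes exactly the same choices. Since
$$\varepsilon_\Sigma=\frac1{\cosh(2p\operatorname{artanh}\sqrt\lambda)}>e^{-3p^2\lambda},$$
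the modulus rule gives $\|r_j\|\ge ce^{-3p^2\lambda j}$ on an open set of right-hand sides.

Thus the modulus rule can fail to deflate a single small eigenvalue, however many vectors are retained. For the same matrix, Theorem 5.8 applies to any two-sided rule with $k_+\ge1$ and gives a rate independent of $\lambda$.

## 7. Eigenvectors in the subspace

Theorem 5.8 does not require individual eigenvectors to be found. Their accuracy necessarily depends on $b$. Proposition 5.6 also gives an explicit bound for it in every cycle.

**Theorem 7.1.** *Under the assumptions of Theorem 5.8, let $\|b\|=1$, and let $\lambda$ be a simple eigenvalue with $|\lambda|\le a/4$. Let $z$ be a unit eigenvector with $z^*b\ne0$, and let $g$ be the distance from $\lambda$ to the rest of the spectrum. Then in every cycle with $r_j\ne0$,*
$$\operatorname{dist}(z,\mathcal Y_j)\le\frac{\kappa(2\kappa/g)^kG^{3/2}}{|z^*b|}\,\tau^{j/2}.$$

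*Proof.* The function $\ln\Psi_j$ is concave on $(-a,a)$ and vanishes at zero. Since $2|\lambda|/a\le1/2$, Proposition 5.6 gives $\Psi_j(\lambda)\ge(e_j\Gamma^{-2k-2})^{1/2}$. Hence
$$\frac{\|r_j\|}{\Psi_j(\lambda)}\le\kappa^k\Gamma^{k+1}e_j^{1/2}\le G^{3/2}\tau^{j/2}.\tag{7.1}$$

The other eigenvalues of $B$ are at distance at least $g$ from $1/\lambda$. Factor $f_j=F_1F_2$ into monic polynomials, where $F_1$ has the $l$ nodes at distance less than $g/2$ from $1/\lambda$. The vector $u=F_2(B)v_j$ satisfies
$$|z^*u|\ge(g/2)^{k-l}\kappa^{-k}\Psi_j(\lambda)|z^*b|,\qquad\|(I-zz^*)u\|\le(2/g)^l\|r_j\|.$$
If $l\ge1$, then $u\in A\mathcal Y_j$, and so
$$\operatorname{dist}(z,A\mathcal Y_j)\le\frac{(2\kappa/g)^k\|r_j\|}{\Psi_j(\lambda)|z^*b|}.$$
If $l=0$, then $u=r_j$. The right side is then at least 1, so the inequality still holds.

Multiplication by $\lambda B$ fixes $z$, maps $A\mathcal Y_j$ onto $\mathcal Y_j$, and has norm at most $\kappa$. Now use (7.1). ∎

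## 8. Conclusion

For Hermitian matrices, the subspaces in Morgan's theorem deflate the small eigenvalues, provided $p\ge2$ and enough vectors are kept on each side of the origin. The bound includes the cost of finding these vectors and holds for all right-hand sides. Its exponent matches that of exact deflation up to an absolute constant when $a\le1/2$. Keeping the harmonic Ritz values of smallest modulus gives no such guarantee.

Several questions remain. The constants have not been optimized, and the prefactor is too large to predict actual iteration counts. We do not know whether its term of order $k^2\ln(k/a)$ in $\ln G$ is needed. For nonsymmetric matrices, Theorem 4.2 gives the deflated rate only conditionally, since the interlacing used in section 5 is not available. The effect of rounding errors also remains to be studied.
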